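# Hereditary Gaussian Width Determines the Minimax Regret of Safe Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a safe linear bandit, the learner maximizes an unknown linear reward while keeping an unknown linear image of every action inside a known convex set. Known regret bounds scale as $d\sqrt T$ for general star-convex action sets and as $\sqrt{dT}$ for sets with few directions. We determine the optimal rate for *every* star-convex action set $\mathcal X$. It is governed by one number, the *hereditary Gaussian width* $H(\mathcal X)$, which depends only on the directions in $\mathcal X$. In the worst case over constraint sets of noise level $\omega$, the minimax regret grows as $(1+\omega)H(\mathcal X)\sqrt T$, up to a factor polylogarithmic in $d$ and independent of $T$. The main step is a theorem about conventional linear bandits. Every action set has a subset on which adaptive sampling cannot beat the Gaussian width of the best fixed design by more than a polylogarithmic factor.

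## 1 Introduction

The safe linear bandit models sequential decisions under a constraint that has to be learned and can never be broken. It has been studied by Amani et al. (2019), Moradipari et al. (2021) and Pacchiano et al. (2021), among others, and regret $\tilde O(d\sqrt T)$ is achievable in dimension $d$ over $T$ rounds.

Hutchinson et al. (2024) argued that the learner's real decision is a *direction*, because the best action in a direction is its largest feasible multiple. They used this view to obtain regret $\tilde O(\sqrt{dT})$ when there are few directions. They also introduced *linked convex constraints* $Ax_t\in\mathcal G$, where $A$ is unknown and $\mathcal G$ is convex. Their results raise a question: which property of the set of directions determines the regret?

We answer this question for every action set. The answer is the largest Gaussian width of a subset of the actions, where each subset is measured in the geometry of its own best experimental design. Table 1 summarizes the bounds.

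| Setting | Hutchinson et al. (2024) | This paper |
|---|---|---|
| One constraint $a^\top x\le b$ | $\tilde O(d\sqrt T/b)$ | $O(H\sqrt T/b)$, where $H\le d$ |
| One constraint, $k$ directions | $\tilde O(\sqrt{dT}/b^2)$ | $O(\sqrt{dT\log k}/b)$ |
| $r\mathbb B\subseteq\mathcal G\subseteq\mathbb R^n$ | $\tilde O(d\sqrt{nT}/r)$ | $O((H+\sqrt{dn})\sqrt T/r)$ |
| Any $\mathcal X$, worst $\mathcal G$ of noise level $\omega$ | – | $(1+\omega)H\sqrt T$, tight up to $\log^{9/2}d$ |

*Table 1: Leading terms of the regret, for $b,r\le1$ and constant failure probability. Section 3.2 compares the assumptions.*

**Contributions**

- We give an algorithm with regret $O((1+\omega)H(\mathcal X)\sqrt T)$ plus a term independent of $T$. (Section 3)
- We prove a lower bound that matches it up to $O(\log^{9/2}d)$ on every star-convex action set. This is our main result. (Section 4)
- We show that $H(\mathcal X)\sqrt T$ is also, up to the same factor, the minimax regret of the hardest conventional linear bandit whose actions lie in $\mathcal X$. (Section 5)
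- We evaluate $H$ for finite, sparse, rank-one and full-dimensional action sets. (Section 6)

**Related Work**

Roundwise constraints have also been studied in online convex optimization (Hutchinson et al., 2025) and for general constraint classes (Sridharan and Yoo, 2024). Gangrade et al. (2024) treat unknown polytopes and allow some violation.

For conventional linear bandits, sharp lower bounds are known on particular sets, such as products of circles and balls (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010). The decision-estimation coefficient (Foster et al., 2021) applies to all sets. However, its upper and lower bounds differ by an estimation term that can be polynomial in $d$.

The closest work uses Gaussian width in experimental design. Katz-Samuels et al. (2020) introduced it for pure exploration, and Wagenmaker et al. (2021) used it for regret. Our algorithm combines their designs with the elimination of directions of Hutchinson et al. (2024). Maiti et al. (2026) show that this width governs *non-adaptive* best-arm identification, and that adaptive sampling beats it polynomially on some sets. We know of no earlier lower bound in terms of this width that covers all action sets and all adaptive algorithms.

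Several of our ideas come from other areas. Taking the worst subset is what makes hereditary discrepancy characterizable (Matoušek et al., 2020). Our proof uses an energy increment, as in regularity lemmas. It also uses quiet planting (Krzakala and Zdeborová, 2009) and soft covering (Wyner, 1975; Han and Verdú, 1993).

## 2 Preliminaries

**Notation**

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mathbb B$ for the Euclidean unit ball, $P_E$ for the orthogonal projection onto a subspace $E$, and $\|x\|_M^2=x^\top Mx$. The vector $Z$ is standard Gaussian. For a closed convex set $\mathcal G$ with the origin in its interior, the gauge is $\|z\|_{\mathcal G}=\inf\{a>0:z\in a\mathcal G\}$. It is subadditive and positively homogeneous, but need not be symmetric.

**Problem Setup**

At round $t\le T$ the learner plays $x_t\in\mathcal X\subset\mathbb R^d$ and observes
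$$y_t=\theta^\top x_t+\xi_t,\qquad z_t=Ax_t+\eta_t\in\mathbb R^n .$$
The parameters $\theta,A$ are unknown. The learner must keep $Ax_t\in\mathcal G$, where $\mathcal G$ is a known closed convex set with the origin in its interior. The feasible set is $\mathcal Y=\{x\in\mathcal X:Ax\in\mathcal G\}$. With $x_*$ maximizing $\theta^\top x$ over $\mathcal Y$, the regret is $R_T=\sum_{t\le T}\theta^\top(x_*-x_t)$.

**Assumption 1.** The set $\mathcal X$ is compact, star-convex about the origin, and spans $\mathbb R^d$, where $d\ge2$.

**Assumption 2.** The learner knows $\nu\in(0,1]$ with $\nu\mathcal X\subseteq\mathcal Y$. Also, $|\theta^\top x|\le1$ on $\mathcal Y$ and $\theta^\top x_*>0$.

**Assumption 3.** Conditionally on the past and on $x_t$, we have $\mathbb Ee^{v^\top\eta_t}\le e^{\|v\|^2/2}$ for all $v$. The same holds for $\xi_t$.

Let $r$ be the largest radius with $r\mathbb B\subseteq\mathcal G$. The *noise level* of $\mathcal G$ is $\omega(\mathcal G)=\mathbb E\|Z\|_{\mathcal G}$. The gauge is the support function of the polar set $\mathcal G^\circ$, which contains the origin and has radius $1/r$. Hence
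$$\frac1{\sqrt{2\pi}\,r}\le\omega(\mathcal G)\le\frac{\sqrt n}{r}.\tag{1}$$
For a single constraint $a^\top x\le b$, the noise level is of order $1/b$.

The *minimax regret* $\mathcal R_T(\mathcal X,\mathcal G,\nu)$ is the infimum of the numbers $R$ for which some algorithm has the following guarantee. On every instance satisfying the assumptions, with probability at least $0.9$, it never violates the constraint and $R_T\le R$.

**Definition 1.** For a finite set $S$ and a probability vector $\lambda$ on $S$, let $V_\lambda=\sum_x\lambda_xxx^\top$. Working in the span of $S$, define
$$w(S)=\inf_{\lambda:\,V_\lambda\succ0}\ \mathbb E\max_{x\in S}\big|x^\top V_\lambda^{-1/2}Z\big|,\qquad H(\mathcal X)=\sup_{S\subseteq\mathcal X\text{ finite}}w(S).$$

The width $w$ is invariant under invertible linear maps. A finite subset of the cone over $\mathcal X$ can be shrunk into $\mathcal X$, so $H(\mathcal X)$ depends only on the directions in $\mathcal X$.

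By the theorem of Kiefer and Wolfowitz (1960), every compact spanning set has a finitely supported design with $\|x\|^2_{V_\lambda^{-1}}\le d$ throughout the set. Conversely, $\sum_x\lambda_x\|x\|^2_{V_\lambda^{-1}}=d$ for every design. These two facts give
$$\sqrt{2d/\pi}\le H(\mathcal X)\le d.\tag{2}$$

**Technical Approach**

About $w(S)^2/\varepsilon^2$ samples estimate a linear function to accuracy $\varepsilon$ uniformly on $S$. An elimination algorithm does this on a sequence of subsets, which leads to the upper bound.

The obstacle to a lower bound is that an adaptive learner can avoid uniform estimation. Suppose that $S$ is a union of spheres in orthogonal subspaces. The learner can estimate the *norm* of $\theta$ in each subspace, which is much cheaper than estimating $\theta$, and then work only in the best subspace.

We show that every shortcut of this kind disappears on a suitable subset. First, we find inside any set a family of nearly independent blocks that accounts for its width. No small subspace captures an appreciable part of any block. Second, we draw $\theta$ from an exact Gaussian law, draw one action that is well aligned with it, and hide this action in a random list. Statistics such as norms then say nothing about where the good action is. Finally, a convex constraint confines the learner to the convex hull of the list.

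## 3 Width-Based Phased Elimination Algorithm

Let $\mathcal U$ be the set of nonzero endpoints of the rays of $\mathcal X$. Our algorithm, Width-PE, keeps a set of active directions $\mathcal U_j\subseteq\mathcal U$ and a safe scale $\alpha_j(u)$ for each of them.

**Phase Schedule**

Write $H=H(\mathcal X)$ and define
$$W=\Big(1+\frac1r\Big)\Big(H+\sqrt{d\log(2/\delta)}\Big)+\omega(\mathcal G)\sqrt d .$$
Let $J_0=\lceil\log_4(2/\nu)\rceil$, let $J_1$ be the least nonnegative integer with $4^{J_1}W^2\ge T$, and put $J=J_0+J_1$. For $j\le J$ and a large absolute constant $C_0$, set
$$\varepsilon_j=\tfrac18\min\{1,2^{J_0-j}\},\qquad i_j=\min\{j,J-j+1\},$$
$$t_j=\big\lceil C_0W^2\varepsilon_j^{-2}\log(2i_j)+32d\log(2d)\big\rceil .$$
Since $t_J\ge T$, the phases cover the horizon.

**Algorithm 1 (Width-PE).** Start with $\mathcal U_1=\mathcal U$ and $\alpha_1\equiv\nu$. For $j=1,2,\dots$, until round $T$:

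1. Let $x_j(u)=\alpha_j(u)u$ and $S_j=\{x_j(u):u\in\mathcal U_j\}$. Play the $t_j$ points of $S_j$ given by Lemma 1 in Appendix A.
2. From this phase's data, compute the least-squares estimates $\hat\theta,\hat A$ on the span of $S_j$.
3. Set $\mathcal U_{j+1}=\{u\in\mathcal U_j:\hat\theta^\top x_j(u)\ge\sup_{x\in S_j}\hat\theta^\top x-18\varepsilon_j\}$.
4. Set $\alpha_{j+1}(u)=\min\big\{1,\ \alpha_j(u)/(\|\hat Ax_j(u)\|_{\mathcal G}+\varepsilon_j)\big\}$.

### 3.1 General Analysis

**Theorem 1.** Let Assumptions 1–3 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Width-PE never violates the constraint and
$$R_T\le CW\sqrt T+C\big(W^2+d\log(2d)\big)\log^2(4/\nu).$$

By (1) and (2), $W\le C(1+\omega(\mathcal G))H$ when $\delta=0.1$. The leading term involves neither $\log T$ nor $\nu$.

### 3.2 Comparison with Existing Algorithms

ROFUL (Hutchinson et al., 2024) uses confidence ellipsoids, which cost a factor $d$ on every action set. Their Safe-PE uses a union bound over the $k$ directions, which costs $\sqrt{d\log k}$. Up to a constant, $H$ is at most both quantities.

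For vector constraints, their bounds multiply the costs of $\mathcal X$ and $\mathcal G$, whereas $W$ adds them. This improvement uses Assumption 3, which is stronger than their coordinatewise assumption when $n>1$. It holds, for instance, when the coordinates are conditionally independent and subgaussian. We make no claim that Width-PE is computationally efficient.

## 4 Lower Bound for Every Action Set

**Theorem 2.** Let $\mathcal X$ satisfy Assumption 1 and let $\omega>0$. There are $\nu>0$ and a constraint set $\mathcal G\subset\mathbb R^{d+1}$ with $\omega(\mathcal G)\le\omega$ such that, for all $T\ge C(1+\omega)^2d^5$,
$$\mathcal R_T(\mathcal X,\mathcal G,\nu)\ge c\,\frac{(1+\omega)H(\mathcal X)}{\log^{9/2}(2d)}\sqrt T .$$
This holds with independent standard Gaussian noise.

Together with Theorem 1, this gives the characterization.

**Corollary 1.** For every $\mathcal X$ satisfying Assumption 1 and every $\omega>0$,
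$$c\,\frac{(1+\omega)H(\mathcal X)}{\log^{9/2}(2d)}\le\sup_{\nu,\ \mathcal G:\,\omega(\mathcal G)\le\omega}\ \limsup_{T\to\infty}\frac{\mathcal R_T(\mathcal X,\mathcal G,\nu)}{\sqrt T}\le C(1+\omega)H(\mathcal X).$$

**Remark 1.** In Theorem 2, both $\mathcal G$ and $\nu$ depend on $\mathcal X$, and $\nu$ may be small. They do not depend on $T$ and are known to the learner. We do not claim that Theorem 1 is tight for each fixed $\mathcal G$.

**Analysis Techniques**

Theorem 2 rests on the following result. It says that every finite set contains a search problem that is as hard as its width suggests.

**Theorem 3.** Let $S\subset\mathbb R^d$ be finite, with a span of dimension at least two. Let $N=c\,w(S)^2/\log^9(2d)$. There are points $x_1,\dots,x_M\in S$, a matrix $\Phi$, a vector $\theta_0$, and a random pair $(j_*,\vartheta)\in\{1,\dots,M\}\times\mathbb R^d$ with the following properties.

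1. For all $j$, we have $\|\Phi x_j\|^2\le2$ and $\theta_0^\top x_j\in[1,2]$.
2. Almost surely, $\vartheta^\top x_{j_*}\ge1$ and $|\vartheta^\top x_j|\le1/4$ for $j\ne j_*$. Also, $|\vartheta^\top x|\le d^{3/2}\|\Phi x\|$ for all $x\in\mathbb R^d$.
3. Fix any $t\ge1$. Suppose that a procedure adaptively queries $t$ points with $\|\Phi x\|^2\le2$, and each query returns $\vartheta^\top x$ plus independent $\mathcal N(0,t/N)$ noise. Then it identifies $j_*$ with probability at most $0.6$.

To deduce Theorem 2, we rescale the points onto a level set of $\theta_0$ and let the constraint cut out their convex hull. We then add a small multiple of $\vartheta$ to both the reward and the constraint. The first perturbation gives the term $1$ in the factor $1+\omega$, and the second gives the term $\omega$.

## 5 Extension to Conventional Linear Bandits

Let $\mathcal R^{\rm lin}_T(S)$ be the minimax regret, again at probability $0.9$, of the unconstrained linear bandit on $S$ with mean rewards in $[-1,1]$. The next result does not need star-convexity.

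**Corollary 2.** For every compact $\mathcal X$ spanning $\mathbb R^d$ with $d\ge2$, and every $T\ge Cd^5$,
$$c\,\frac{H(\mathcal X)\sqrt T}{\log^{9/2}(2d)}\le\sup_{S\subseteq\mathcal X\text{ finite}}\mathcal R_T^{\rm lin}(S)\le CH(\mathcal X)\sqrt T .$$

So when $\omega\le1$, an unknown convex constraint costs the same in the worst case as a known restriction of the action set, up to logarithmic factors in $d$.

## 6 Examples

Let $v(\mathcal X)$ be the largest $v$ for which there are $\theta_1,\dots,\theta_v$ such that the pattern $(\mathbf 1\{\theta_i^\top x>0\})_{i\le v}$ takes all $2^v$ values on $\mathcal X$.

**Proposition 1.** We have $H(\mathcal X)\le C\sqrt{d(1+v(\mathcal X))}$. Up to absolute constants, $H$ takes the following values.

| Directions in $\mathcal X$ | $H(\mathcal X)$ |
|---|---|
| $k$ directions | between $\sqrt d$ and $\sqrt{d\log k}$ |
| all $s$-sparse vectors | $\sqrt{ds\log(ed/s)}$ |
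| all rank-one $p\times p$ matrices, $d=p^2$ | $d^{3/4}$ |
| any $\mathcal X$ with nonempty interior | $d$ |

For example, the $\ell_1$ ball has unconstrained regret $\tilde O(\sqrt{dT})$, because only its $2d$ vertices matter. With linked convex constraints of constant noise level, its worst-case regret is $\tilde\Theta(d\sqrt T)$.

## 7 Conclusion

The worst-case regret of safe linear bandits with linked convex constraints is determined by the hereditary Gaussian width of the set of directions. Three questions remain. Can the factor $\log^{9/2}d$ be removed? Can $H$ be approximated efficiently? What is the minimax regret for each fixed pair $(\mathcal X,\mathcal G)$? The last question contains the unconstrained problem on a fixed action set.

## Appendix A: Proof of Theorem 1

For a bounded set $\mathcal T$, write $\mathrm{gw}(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle v,Z\rangle$ and $\mathrm{rad}(\mathcal T)=\sup_{v\in\mathcal T}\|v\|$. We use two standard results (Vershynin, 2018, Sections 8.6 and 8.7).

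**Fact 1 (Talagrand).** Suppose that $0\in\mathcal T$ and $\mathbb Ee^{\langle v,X\rangle}\le e^{\|v\|^2/2}$ for all $v$. Then, with probability at least $1-2e^{-a^2}$,
$$\sup_{v\in\mathcal T}\langle v,X\rangle\le C\big(\mathrm{gw}(\mathcal T)+a\,\mathrm{rad}(\mathcal T)\big).$$

**Fact 2 (Chevet).** For bounded sets $\mathcal T_1,\mathcal T_2$,
$$\mathrm{gw}\{pv^\top:p\in\mathcal T_1,v\in\mathcal T_2\}\le C\big(\mathrm{gw}(\mathcal T_1)\,\mathrm{rad}(\mathcal T_2)+\mathrm{rad}(\mathcal T_1)\,\mathrm{gw}(\mathcal T_2)\big).$$

We also use that the expected supremum of linear forms in a centered Gaussian vector increases with its covariance. We begin with the design played in each phase.

**Lemma 1.** Let $S\subseteq\mathcal X$ contain a nonzero point, and let $t\ge32d\log(2d)$. There are $t$ points of $S$, with repetition, whose Gram matrix $V=\sum xx^\top$ is invertible on the span of $S$ and satisfies
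$$\sup_{x\in S}\|x\|^2_{V^{-1}}\le\frac{8d}t,\qquad\mathbb E\sup_{x\in S}|x^\top V^{-1/2}Z|\le\frac{CH}{\sqrt t}.$$

*Proof.* Take a Kiefer–Wolfowitz design on the closure of $S$ and move its support slightly into $S$. This gives a design $\lambda_1$ with $\|x\|^2_{V_{\lambda_1}^{-1}}\le2d$ on $S$. Let $S_0\subseteq S$ be a finite $d^{-1/2}$-net in this norm that contains the support of $\lambda_1$. Choose a design $\lambda_2$ on $S_0$ of width at most $2H$, and put $\lambda=(\lambda_1+\lambda_2)/2$.

Draw $t$ independent points from $\lambda$. Each has $\|x\|^2_{V_\lambda^{-1}}\le4d$. By the matrix Chernoff bound (Tropp, 2012), $V\succeq tV_\lambda/2$ except with probability $de^{-t/(32d)}\le1/2$. Fix such an outcome. Then $V\succeq tV_{\lambda_i}/4$ for $i=1,2$, which gives the first claim. Approximating each point by the net bounds the expectation by $2(2H+1)/\sqrt t$. ∎

**Lemma 2.** With probability at least $1-\delta$, in every completed phase $j$ and for all $x\in S_j$,
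$$|(\hat\theta-\theta)^\top x|\le\varepsilon_j,\qquad\|\pm(\hat A-A)x\|_{\mathcal G}\le\varepsilon_j .$$

*Proof.* Condition on the start of the phase, so that its actions are fixed. On the span of $S_j$ we have $(\hat A-A)x=\Xi V^{-1/2}x$, where $\Xi=\sum_t\eta_tx_t^\top V^{-1/2}$. Assumption 3 gives $\mathbb Ee^{\langle B,\Xi\rangle}\le e^{\|B\|_F^2/2}$ for every matrix $B$. Moreover,
$$\|\Xi V^{-1/2}x\|_{\mathcal G}=\sup_{p\in\mathcal G^\circ}p^\top\Xi V^{-1/2}x,\qquad \mathrm{gw}(\mathcal G^\circ)=\omega(\mathcal G),\qquad \mathrm{rad}(\mathcal G^\circ)=1/r.$$
By Facts 1 and 2 and Lemma 1, except with probability $2e^{-a^2}$, the supremum over $x\in S_j$ is at most
$$\frac C{\sqrt{t_j}}\Big(\omega(\mathcal G)\sqrt d+\frac{H+a\sqrt d}r\Big).$$
The same holds for $-\Xi$. Likewise, Fact 1 bounds the reward error by $C(H+a\sqrt d)/\sqrt{t_j}$.

Take $a^2=\log(24i_j^2/\delta)$. All three bounds are then at most $CW\sqrt{\log(2i_j)/t_j}\le\varepsilon_j$. The total failure probability is at most $\sum_j\delta/(4i_j^2)\le\delta$. ∎

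*Proof of Theorem 1.* We work on the event of Lemma 2. Let $\bar\alpha(u)=1/\max\{1,\|Au\|_{\mathcal G}\}$ be the largest feasible scale of $u$, and write $\gamma_j=\alpha_j(u)/\bar\alpha(u)$.

**Safety guarantee.** Assumption 2 gives $\nu\le\gamma_1\le1$. Since $\|Ax\|_{\mathcal G}\le\|\hat Ax\|_{\mathcal G}+\varepsilon_j$ on $S_j$, step 4 produces feasible points. Hence $\gamma_j\le1$ for all $j$.

**Growth of the scales.** We have $\|\hat Ax_j(u)\|_{\mathcal G}\le\gamma_j+\varepsilon_j$, so
$$1/\gamma_{j+1}\le1+2\varepsilon_j/\gamma_j .$$
As $\varepsilon_j\le1/8$, induction gives $1/\gamma_j\le4/3+4^{1-j}/\nu$. This is at most $2$ for $j>J_0$.

It follows that $1-\gamma_j\le8\varepsilon_j$ in every phase. This is trivial for $j\le J_0$, and it follows from $\gamma_j\ge1/2$ for $j=J_0+1$. For later phases, the displayed inequality gives $1-\gamma_j\le4\varepsilon_{j-1}=8\varepsilon_j$.

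**Regret guarantee.** Let $f(u)=\bar\alpha(u)\theta^\top u\in[-1,1]$. Its maximum over $\mathcal U$ is $\theta^\top x_*$. For active $u$,
$$|\theta^\top x_j(u)-f(u)|\le8\varepsilon_j,\qquad|\hat\theta^\top x_j(u)-f(u)|\le9\varepsilon_j .$$
So the optimal direction is never eliminated, and every $u\in\mathcal U_{j+1}$ has $f(u)\ge\theta^\top x_*-36\varepsilon_j$. Each round of phase $j$ therefore has regret at most $80\varepsilon_j$.

The first $J_0$ phases contribute at most $CJ_0(W^2\log(2J_0)+d\log(2d))$. If $J_1\ge1$, then $2^{J_1}\le2\sqrt T/W$, and the remaining phases contribute at most
$$CW^2\sum_{k=1}^{J_1}2^k\log\big(2(J_1-k+1)\big)+Cd\log(2d)\le CW\sqrt T+Cd\log(2d).\qquad∎$$

## Appendix B: Proof of Theorem 3

Decreasing $N$ only adds noise, so it suffices to prove property 3 for some $N\ge c\,w(S)^2/\log^9(2d)$. We may assume that $S$ spans $\mathbb R^d$. Otherwise, we work in its span and compose all maps with the projection onto it.

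Put
$$w=w(S),\qquad L=\lceil\log_2(2d)\rceil,\qquad\kappa=40000^{-4}.$$
Let $C_*$ be a large absolute constant, chosen last. The constants in Lemmas 3–6 do not depend on it.

**Sets of small width.** Suppose that $w^2\le C_*dL^9$. Take a basis $x_1,\dots,x_d\in S$. Let $\Phi$ be the coordinate map of this basis and $\theta_0$ the sum of the coordinate functionals. Let $j_*$ be uniform and let $\vartheta$ be the $j_*$-th coordinate functional. Properties 1 and 2 are clear.

Let $\mathrm{KL}_j$ be the divergence from the law of the transcript under $\vartheta=0$ to its law under $j_*=j$. The chain rule gives $\sum_j\mathrm{KL}_j\le N$. By Pinsker's inequality, the success probability is at most $1/d+\sqrt{N/(2d)}$. This is at most $0.6$ for $N=d/50$.

From now on, we assume that $w^2>C_*dL^9$.

### B.1 Finding blocks

**Definition 2.** An *$(s,m)$-block* is a nonempty set $B\subseteq S$ with $|B|\le5^d$, together with a $d\times d$ matrix $\phi$, such that:

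- $\frac12\le\|\phi x\|^2\le1$ for all $x\in B$;
- for every subspace $E$ of dimension at most $s$, at most $e^{-m}|B|$ points of $B$ have $\|P_E\phi x\|^2>\kappa$.

We first show that every design puts little energy on some block.

**Lemma 3.** For every probability vector $\lambda$ on $S$, there are powers of two $s,m\in[1,d]$ with $m\ge cC_*L$, and an $(s,2m)$-block, such that
$$\sum_x\lambda_x\|\phi x\|^2\le CL^7\frac{sm}{w^2}.$$

*Proof.* Let $V$ be the matrix of the average of $\lambda$ and a Kiefer–Wolfowitz design. Change coordinates so that $V=I$. Then
$$\|x\|^2\le2d\ \text{ on }S,\qquad\sum_x\lambda_xxx^\top\preceq2I,\qquad\mathbb E\max_{x\in S}|x^\top Z|\ge w .$$

**A local packing.** Let $\rho_j=2^{-j}\sqrt{2d}$. Let $e^{a_j}$ be the largest size of a $\rho_j/2$-separated subset of $S$ inside a ball of radius $\rho_j$. Put $\Delta^2=\max_{j<L}\rho_j^2a_j$.

Start with the ball of radius $\rho_0$ at the origin. Recursively cover the part of $S$ in each ball of radius $\rho_j$ by at most $e^{a_j}$ balls of radius $\rho_{j+1}$ centered in it. Chaining along this tree gives
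$$w\le\sum_{j<L}\rho_j\sqrt{2(\log2+a_0+\dots+a_j)}+\rho_L\sqrt d\le5\sqrt d+2L\Delta,$$
where we used $a_0+\dots+a_j\le\frac43\Delta^2/\rho_j^2$. Hence $\Delta\ge w/(4L)$.

So there is a ball, with center $z$ and radius $\rho\le\sqrt{2d}$, that contains a $\rho/2$-separated set $B_0\subseteq S$ of size $e^{m_0}$, where
$$\rho^2m_0\ge\frac{w^2}{16L^2},\qquad m_0\ge\frac{C_*L^7}{32}.\tag{3}$$
A volume comparison gives $|B_0|\le5^d$.

**Refinement.** For nonempty $B\subseteq B_0$ and $k\ge1$, define
$$f_B(k)=\rho^{-2}\min_{U}\max_{x\in B}\mathrm{dist}(x,U)^2,$$
where $U$ ranges over linear subspaces of dimension at most $k$ that contain $z$. This number lies in $[0,1]$ and vanishes for $k\ge d$. It cannot increase when $k$ grows or $B$ shrinks.

Let $q=\lceil256L/\kappa\rceil$ and $m_1=m_0/(2q^2L)$. Call $k$ a *grid value* if $k=2^aj$ for integers $a\ge0$ and $q\le j\le2q$. There are at most $qL$ grid values below $d$.

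Start with $B=B_0$. Whenever some $B'\subseteq B$ has $|B'|\ge e^{-m_1}|B|$ and $f_{B'}(k)\le f_B(k)-1/q$ at a grid value $k$, replace $B$ by $B'$. The sum of $f_B$ over the grid starts at no more than $qL$ and falls by at least $1/q$ each time. So the process stops within $q^2L$ steps, with $|B|\ge e^{m_0/2}$.

Write $f=f_B$ for the final set. For every grid value $k$ and every subspace $U\ni z$ of dimension at most $k$,
$$\mathrm{dist}(x,U)^2>\rho^2\big(f(k)-1/q\big)\quad\text{for all but a fraction }e^{-m_1}\text{ of }B.\tag{4}$$
Otherwise, the points that fail (4) would allow another step.

**Choice of the projection.** Suppose that $f(k)\le1/64$. Then the projections of $B$ onto an optimal subspace are $\rho/4$-separated in a ball of radius $\rho$, so $|B|\le9^k$. For large $C_*$, (3) therefore implies $f(2q)>1/64$.

By telescoping, there is a power of two $s\in[1,d]$ with
$$f(2sq)-f(4sq)\ge\frac1{64L}.$$
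Among the $q$ steps of length $s$ from $sq$ to $2sq$, one starts at a grid value $k$ with
$$f(k)-f(k+s)\le1/q .$$
Let $U$ and $U'$ attain $f(k)$ and $f(4sq)$. Let $P$ be the projection onto the orthogonal complement of $U$ in $U+U'$. Its rank is at most $4sq$, and
$$\|Px\|^2=\mathrm{dist}(x,U)^2-\mathrm{dist}(x,U+U')^2 .$$
Thus $\|Px\|^2\le\rho^2$ on $B$. By (4), at least half of $B$ satisfies
$$\rho^{-2}\|Px\|^2\ge f(k)-1/q-f(4sq)\ge\frac1{128L}.$$

Now let $E$ be a subspace of the range of $P$ with $\dim E\le s$. Apply (4) to $U+E$ at the grid value $k+s$. All but a fraction $e^{-m_1}$ of $B$ then satisfies
$$\|P_EPx\|^2=\mathrm{dist}(x,U)^2-\mathrm{dist}(x,U+E)^2\le2\rho^2/q .\tag{5}$$
The bound in (5) extends to every $E$ with $\dim E\le s$, because $\|P_EPx\|\le\|P_{PE}Px\|$.

**Completing the proof.** By dyadic pigeonholing, there is $\sigma^2\in[1/(128L),1]$ such that
$$B'=\{x\in B:\sigma^2/2\le\rho^{-2}\|Px\|^2\le\sigma^2\}$$
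has at least $|B|/(16L)$ points. Put $\phi=P/(\sigma\rho)$, and let $m$ be the power of two in $(m_1/8,m_1/4]$. By (3), $cC_*L\le m\le d$.

Since $2/(q\sigma^2)\le\kappa$ and $16Le^{-m_1}\le e^{-2m}$, inequality (5) shows that $(B',\phi)$ is an $(s,2m)$-block. Finally,
$$\frac1{sm}\sum_x\lambda_x\|\phi x\|^2\le\frac{8sq}{sm\,\sigma^2\rho^2}\le\frac{Cq^3L^2}{\rho^2m_0}\le\frac{CL^7}{w^2}.\qquad∎$$

Next, we use duality to obtain many blocks that barely interact.

**Lemma 4.** There are $s,m\in[1,d]$ with $m\ge cC_*L$, a vector $\theta_0$, and $(s,m)$-blocks $(B_i,\phi_i)_{i\le K}$ such that $K\le2d^2$ and $Ksm\ge cw^2/L^9$. Moreover, every $x\in\bigcup_iB_i$ satisfies
$$\sum_{j\le K}\|\phi_jx\|^2\le2,\qquad\theta_0^\top x\in[1,2].$$

*Proof.* Associate with each block from Lemma 3 the vector $(\|\phi x\|^2/(sm))_{x\in S}$. Some convex combination of these vectors has all coordinates below $2CL^7/w^2$. Otherwise, a separating hyperplane would give a design $\lambda$ that contradicts Lemma 3.

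Regard this combination as a distribution on blocks, and condition it on the most likely pair $(s,m)$. There are at most $L^2$ pairs, so
$$\mathbb E\|\phi x\|^2\le p:=2CL^9sm/w^2\qquad\text{for every }x\in S.$$
We may take $C\ge1$, so that $p\ge d^{-2}$.

Draw $K_0=1+\lfloor1/(4p)\rfloor\le2d^2$ independent blocks. For $x$ uniform in $B_i$, independence gives $\mathbb E\sum_{j\ne i}\|\phi_jx\|^2\le1/4$. Delete from $B_i$ the points at which this sum exceeds $1$. For some outcome, the average deleted fraction is at most $1/4$. Then at least half of the blocks keep at least half of their points. Discard the other blocks.

Now let $\theta_0=\sum_j\phi_j^\top Z_j$, summing over the remaining blocks with independent standard Gaussians $Z_j$. For each remaining point, $\theta_0^\top x$ is a centered Gaussian with variance in $[1/2,2]$. It therefore lies in $[1,2]$ with probability at least $0.07$. So for some $\theta_0$, at least $1/30$ of the blocks have at least $1/30$ of their points in this range. Keep only those blocks and points.

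We are left with $K\ge K_0/60\ge1/(240p)$ blocks. In each, the exceptional fraction in Definition 2 is at most $60e^{-2m}\le e^{-m}$. ∎

### B.2 Planting an action

Fix the blocks of Lemma 4. Let $\Phi$ stack $\phi_1,\dots,\phi_K$, so that it has $D=Kd\le2d^3$ rows. Set
$$\beta^2=\frac m2,\qquad h=\frac{\beta^2}{20000},\qquad\Lambda=e^{5h},\qquad M=\lceil e^{11h}\rceil,\qquad N=\frac{\kappa Ks\beta^2}{5000}.$$
Then $N\ge cw^2/L^9$. By increasing $C_*$, we can make $h/L$ exceed any given constant. We use this without further comment.

Let $g=(g_1,\dots,g_K)\sim\mathcal N(0,I_D)$ and $\vartheta=5\Phi^\top g/\beta$.

A *labelled point* is a pair $y=(i,x)$ with $x\in B_i$. We write $u=\phi_ix$ for its feature vector and give it the weight $\mu(y)=1/(K|B_i|)$. Define
$$e(g,y)=\exp\big(\beta g_i^\top u-\tfrac12\beta^2\|u\|^2\big),\qquad F_i(g_i)=\frac1{|B_i|}\sum_{x\in B_i}e(g,(i,x)),$$
$$p(y\mid g)=\frac{\mu(y)\,e(g,y)}{F_i(g_i)},\qquad\bar\mu(y)=\mathbb E\,p(y\mid g).$$
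For every $g$, the distribution $p(\cdot\mid g)$ gives mass exactly $1/K$ to each block.

Under the *planted law* $\mathbb P$, the index $j_*$ is uniform on $\{1,\dots,M\}$ and independent of $g$. The point $Y_{j_*}$ is drawn from $p(\cdot\mid g)$. The other points $Y_j$ are independent draws from $\bar\mu$. Let $x_j$ be the action in $Y_j$. Property 1 holds by Lemma 4.

**Lemma 5.** For each $i$, we have $F_i(g_i)\ge e^{-h}$ with probability at least $0.99$. Also, property 2 holds with $\mathbb P$-probability at least $0.95$.

*Proof.* Let $u,u'$ be the feature vectors of two independent uniform points of $B_i$. We have $\mathbb EF_i=1$. Definition 2 with $E=\mathrm{span}(u)$ gives
$$\mathbb EF_i^2=\mathbb Ee^{\beta^2u^\top u'}\le e^{\beta^2\sqrt\kappa}+e^{\beta^2-m}\le2e^{\beta^2\sqrt\kappa}.$$
By the Paley–Zygmund inequality, $F_i\ge1/2$ with probability at least $e^{-\beta^2\sqrt\kappa}/8$.

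The function $\log F_i$ is $\beta$-Lipschitz. By Gaussian concentration, each of its tails at distance $a$ from the mean has probability at most $e^{-a^2/(2\beta^2)}$. The upper tail bound forces
$$\mathbb E\log F_i\ge-\log2-\sqrt{2\beta^2(\log8+\beta^2\sqrt\kappa)}\ge-h/\sqrt2-C\beta .$$
The lower tail bound then gives the first claim.

Write $Y_{j_*}=(i,x)$. The label $i$ is independent of $g$. Given $i$ and $g$ with $F_i\ge e^{-h}$, the event $e(g,Y_{j_*})\le e^{-2h}$ has probability at most $e^{-h}$. Outside this event, $g_i^\top\phi_ix\ge\beta/4-2h/\beta$.

Given $(i,x)$, the other components of $g$ remain standard Gaussian. Hence $\sum_{l\ne i}g_l^\top\phi_lx\ge-4$ with probability at least $0.99$. Together these bounds give $g^\top\Phi x_{j_*}\ge\beta/5$, that is, $\vartheta^\top x_{j_*}\ge1$.

For $j\ne j_*$, the point $x_j$ is independent of $g$. So $|g^\top\Phi x_j|\le\beta/20$ for all such $j$, except with probability $2Me^{-\beta^2/1600}\le0.01$.

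Finally, $\|g\|^2\le100D$ with probability at least $0.99$, and then $|\vartheta^\top x|\le d^{3/2}\|\Phi x\|$ for all $x$. The failure probabilities sum to at most $0.05$. ∎

### B.3 The planted action cannot be found

Fix a procedure as in property 3, and allow it to see the list $Y_1,\dots,Y_M$. Under the *reference law* $\mathbb P_0$, the whole list is drawn independently from $\bar\mu$, independently of $g$ and $j_*$. The density of $\mathbb P$ with respect to $\mathbb P_0$ is $\ell(g,Y_{j_*})$, where
$$\ell(g,y)=p(y\mid g)/\bar\mu(y).$$

Let $q_1,\dots,q_t$ be the queries. Under $\mathbb P_0$, the posterior of $g$ given everything the procedure sees, including its own randomness, is Gaussian:
$$\Pi=\mathcal N(a,\Sigma),\qquad\Sigma^{-1}=I+\frac{25N}{\beta^2t}\sum_{l\le t}\Phi q_lq_l^\top\Phi^\top .$$
Put $Q=I-\Sigma$, with diagonal blocks $Q_i$. Then $0\preceq Q\preceq I$ and
$$\sum_i\mathrm{tr}\,Q_i\le\mathrm{tr}(\Sigma^{-1}-I)\le50N/\beta^2=\kappa Ks/100.\tag{6}$$

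We write $p_\Pi,e_\Pi,\ell_\Pi$ for the averages of $p,e,\ell$ over $g\sim\Pi$. In particular,
$$e_\Pi(y)=\exp\big(\beta a_i^\top u-\tfrac12\beta^2u^\top Q_iu\big).$$
The next lemma says that the posterior law of a planted point stays spread out.

**Lemma 6.** $\ \mathbb E_0\sum_y\min\{p_\Pi(y),\Lambda\bar\mu(y)\}\ge0.97$.

*Proof.* Let $p^\circ_\Pi(y)=\int p(y\mid g)\mathbf 1\{F_i\ge e^{-h}\}\,d\Pi(g)$. Then $p^\circ_\Pi\le p_\Pi$ and $p^\circ_\Pi\le e^h\mu\,e_\Pi$. By Lemma 5, $\mathbb E_0\sum_yp_\Pi^\circ(y)\ge0.99$.

Call $y$ *good* if it satisfies all of
$$\text{(a) }\mathrm{tr}\,Q_i\le\kappa s,\qquad\text{(b) }u^\top Q_iu\le2\kappa,\qquad\text{(c) }e_\Pi(y)\le e^{3h},\qquad\text{(d) }\bar\mu(y)\ge e^{-h}\mu(y).$$
A good point has $p^\circ_\Pi(y)\le\Lambda\bar\mu(y)$. So it suffices to show that the other points have expected $p_\Pi^\circ$-mass at most $0.02$.

**Failure of (a).** By (6), at most $K/100$ blocks fail. Each has $p_\Pi$-mass $1/K$, so they contribute at most $0.01$.

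**Failure of (b) when (a) holds.** Let $E$ be spanned by the eigenvectors of $Q_i$ with eigenvalue above $\kappa$. Then $\dim E\le s$ and $u^\top Q_iu\le\|P_Eu\|^2+\kappa$. By Definition 2, these points have $\mu$-mass at most $e^{-m}$ for every $\Pi$. Jensen's inequality gives $\mathbb E_0e_\Pi(y)^2\le\mathbb Ee(g,y)^2\le e^{\beta^2}$. By Cauchy–Schwarz, the contribution is at most $e^{h+\beta^2/2-m/2}\le e^{-h}$.

**Failure of (c) when (b) holds.** We have
$$e_\Pi(y)^2=e^{\beta^2u^\top Q_iu}\int\exp\big(2\beta g_i^\top u-2\beta^2\|u\|^2\big)\,d\Pi(g),$$
and the integral has mean $1$ under $\mathbb P_0$. On these points $e_\Pi\le e^{-3h}e_\Pi^2$. They therefore contribute at most $e^{h-3h+2\kappa\beta^2}\le e^{-h}$.

**Failure of (d).** This condition is deterministic, and $\mathbb E_0p_\Pi=\bar\mu$. The contribution is at most $e^{-h}$.

The total is at most $0.01+3e^{-h}\le0.02$. ∎

*Proof of Theorem 3.* The posterior $\Pi$ depends on the list. We therefore need the list to approximate $\bar\mu$ for all possible posteriors at once.

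**Uniform approximation.** A Gaussian shift and Jensen's inequality give
$$\bar\mu(y)=\mu(y)\,\mathbb E\big[1/F_i(g_i+\beta u)\big]\ge\mu(y)e^{-\beta^2}.$$
Since $p(y\mid g)\le1/K$, it follows that $\ell\le5^de^{\beta^2}\le e^{3d}$.

Let $\mathcal P$ be the family of laws $\mathcal N(a,\Sigma)$ with $\|a\|^2\le100D$ and $(1+D)^{-1}I\preceq\Sigma\preceq I$. By (6) and the bound $\mathbb E_0\|a\|^2\le D$, we have $\Pi\in\mathcal P$ with probability at least $0.99$.

On $\mathcal P$, total variation distance is Lipschitz in the entries of $(a,\Sigma)$, with a constant polynomial in $D$. So $\mathcal P$ has a net of acc $e^{-3d}/1000$ in total variation whose size is at most $\exp(CD^2d)\le\exp(Cd^7)$. Replacing a law $\Pi'\in\mathcal P$ by its net point changes $\ell_{\Pi'}$ by at most $0.001$ everywhere.

For each net point, apply Hoeffding's inequality to the independent variables $\min\{\ell_{\Pi'}(Y_j),\Lambda\}\in[0,\Lambda]$. The ratio $M/\Lambda^2\ge e^h$ exceeds any fixed multiple of $d^7$. A union bound thus shows that, with $\mathbb P_0$-probability at least $0.99$,
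$$\frac1M\sum_j\min\{\ell_{\Pi'}(Y_j),\Lambda\}\ge\sum_y\min\{p_{\Pi'}(y),\Lambda\bar\mu(y)\}-0.01\qquad\text{for all }\Pi'\in\mathcal P.$$
The sum over $y$ is at most $1$. Combining this with Lemma 6 gives
$$\mathbb E_0\,\frac1M\sum_j\min\{\ell_\Pi(Y_j),\Lambda\}\ge0.94.\tag{7}$$

**Success probability.** Let $\hat j$ be the output of the procedure. For each $j$, we have $\mathbb E_0\ell_\Pi(Y_j)=\mathbb E_0\ell(g,Y_j)=1$. Therefore, by (7),
$$\mathbb P(\hat j=j_*)=\frac1M\,\mathbb E_0\,\ell_\Pi(Y_{\hat j})\le\frac\Lambda M+\mathbb E_0\,\frac1M\sum_j\big(\ell_\Pi(Y_j)-\Lambda\big)_+\le\frac\Lambda M+0.06\le0.07 .$$

**Fixing the list.** For a list $Y$, let $\pi_1(Y)$ be the supremum of the conditional success probability over all $t$ and all procedures. Let $\pi_2(Y)$ be the conditional probability that property 2 fails.

There are finitely many lists, and the procedure was allowed to depend on the list. Its choice of $t$ may do so too, since (6) holds for every $t$. Hence $\mathbb E\pi_1(Y)\le0.07$. By Lemma 5, some list has $\pi_1(Y)+\pi_2(Y)\le0.12$.

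Fix this list, and condition the law of $(j_*,\vartheta)$ on it and on property 2. Every procedure now succeeds with probability at most $0.12$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

Choose a finite $S\subseteq\mathcal X$ with $w(S)\ge H/2$ whose span has dimension at least two. This is possible because a one-dimensional set has smaller width than a basis. Apply Theorem 3 to $S$, and note that we may take $N\le d^2$.

*Proof of Theorem 2.*

**The constraint set.** Let $v_j=x_j/(2\theta_0^\top x_j)$. Then $2v_j\in\mathcal X$ and $\theta_0^\top v_j=1/2$. Also,
$$a:=\vartheta^\top v_{j_*}\ge1/4,\qquad|\vartheta^\top v_j|\le1/8\quad(j\ne j_*).$$
Choose $\rho>0$ so small that $d^{3/2}\|\Phi x\|\le1/8$ and $|\theta_0^\top x|\le1/2$ on $\rho\mathbb B$. Let $\mathcal D=\mathrm{conv}(\{v_j\}_j\cup\rho\mathbb B)$. Then $\|v_j\|_{\mathcal D}=1$, and for all $x$,
$$\|\Phi x\|\le\|x\|_{\mathcal D}/\sqrt2,\qquad|\theta_0^\top x|\le\|x\|_{\mathcal D}/2,\qquad|\vartheta^\top x|\le d^{3/2}\|x\|_{\mathcal D}.\tag{8}$$
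For a number $\tau>0$, define
$$\mathcal G=\{(z,z_0)\in\mathbb R^d\times\mathbb R:\ \|z\|_{\mathcal D}/\tau-\omega z_0\le1\}.$$
Its noise level is at most $\mathbb E\|Z\|_{\mathcal D}/\tau+\omega/\sqrt{2\pi}$. Fix $\tau$ so large that this is at most $\omega$. Choose $\nu$ with $\nu\mathcal X\subseteq\mathcal D/2$.

**The instances.** Put $\varepsilon=\sqrt{N/(2T)}$ and
$$\theta=\theta_0/2+\varepsilon\vartheta,\qquad Ax=(\tau x,\ \varepsilon\vartheta^\top x).$$
A point $x\in\mathcal X$ is feasible exactly when $\|x\|_{\mathcal D}\le1+\omega\varepsilon\vartheta^\top x$.

The condition on $T$ ensures that $(1+\omega)\varepsilon d^{3/2}\le1/200$. By (8), the set $\nu\mathcal X$ is feasible, and every feasible point has $\|x\|_{\mathcal D}\le1.01$ and $|\theta^\top x|\le1$. Every feasible point also satisfies
$$\theta^\top x\le\tfrac14\|x\|_{\mathcal D}+\varepsilon\vartheta^\top x\le\tfrac14+\varepsilon(1+\omega/4)\vartheta^\top x .$$
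Equality holds at the feasible point $v_{j_*}/(1-\omega\varepsilon a)$. So Assumption 2 holds, and every feasible $x$ has
$$\theta^\top(x_*-x)\ge\varepsilon(1+\omega/4)(a-\vartheta^\top x).\tag{9}$$

**Reduction to search.** Suppose that, on each of these instances, an algorithm is safe and has $R_T<\varepsilon(1+\omega/4)T/30$ with probability at least $0.9$.

We simulate each of its rounds with two queries at $x_t$. Each query has noise variance $\varepsilon^{-2}=2T/N$. We abort if $\|x_t\|_{\mathcal D}>2$, so by (8) all the queries are allowed in Theorem 3.

Write $x_t=\|x_t\|_{\mathcal D}\big(\sum_{j\ge1}p_{t,j}v_j+p_{t,0}u_t\big)$, where $p_t$ is a probability vector and $u_t\in\rho\mathbb B$. We output an index drawn from $\bar p=T^{-1}\sum_tp_t$.

On a safe run, $\vartheta^\top x_t\le1.01\,a(1+p_{t,j_*})/2$. Then (9) gives
$$R_T\ge\varepsilon(1+\omega/4)\,aT\,(0.495-0.505\,\bar p_{j_*}).$$
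Since $a\ge1/4$, the assumed regret bound forces $\bar p_{j_*}>0.7$. We therefore identify $j_*$ with probability at least $0.63$, which contradicts Theorem 3. Hence
$$\mathcal R_T\ge\varepsilon(1+\omega/4)T/30\ge c(1+\omega)\sqrt{NT}.\qquad∎$$

*Proof of Corollary 2.* For the upper bound, run Width-PE with $\mathcal U=S$, $\nu=1$ and $\mathcal G=\mathbb R$. All scales stay equal to $1$, so only points of $S$ are played. The proof of Theorem 1 applies with $W\le CH(\mathcal X)$. Its additive term is at most $CH(\mathcal X)\sqrt T$ in the stated range of $T$.

For the lower bound, use the actions $x_1,\dots,x_M$ and the parameter $\theta=\varepsilon\vartheta$, where $\varepsilon=\sqrt{N/T}$. The rewards lie in $[-1,1]$, and every action other than $x_{j_*}$ has regret at least $3\varepsilon/4$. Suppose that $R_T\le\varepsilon T/5$ with probability at least $0.9$. Then the action of a uniformly random round is $x_{j_*}$ with probability at least $0.66$. This contradicts Theorem 3. ∎

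## Appendix D: Proof of Proposition 1

**Upper bounds.** Given a finite $S\subseteq\mathcal X$, change coordinates so that a Kiefer–Wolfowitz design has matrix $I$. Let $S'$ consist of the nonzero points of $S$, normalized to unit length. Then $w(S)\le\sqrt d\,\mathbb E\max_{x\in S'}|x^\top Z|$, and $v(S')\le v:=v(\mathcal X)$.

A uniformly random hyperplane through the origin separates two unit vectors at distance $\varepsilon$ with probability at least $\varepsilon/\pi$. Haussler's (1995) packing theorem therefore bounds the $\varepsilon$-packing number of $S'$ by $e(v+1)(2e\pi/\varepsilon)^v$. Dudley's entropy integral now gives $w(S)\le C\sqrt{d(1+v)}$.

With $k$ directions, $2^v\le k+1$. For $s$-sparse vectors, Sauer's lemma and the bound $v\le d$ give $2^v\le(ed/s)^{2s}$. For rank-one matrices, we are counting sign patterns of $v$ quadratics in $2p$ variables. When $v\ge2p$ there are at most $(Cv/p)^{2p}$ of them (Warren, 1968), so $v\le Cp$. The upper bound in the last row is (2).

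**Lower bounds.** The first row follows from (2). For the others, let $S$ be a finite set of unit vectors that is invariant under a finite orthogonal group acting irreducibly on $\mathbb R^d$.

Every design has $\mathrm{tr}\,V_\lambda=1$. So $V_\lambda^{-1}\succeq(d/2)P$ for some projection $P$ of rank at least $d/2$. The function $P\mapsto\mathbb E\max_{x\in S}|x^\top PZ|$ is convex and invariant under conjugation by the group. The average of the conjugates of $P$ is $(\mathrm{rank}\,P/d)I$. Hence
$$w(S)\ge\sqrt{d/8}\ \mathbb E\max_{x\in S}|x^\top Z| .$$

We apply this with signed permutations of coordinates, or of rows and columns.

- For vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$, the expectation is at least $c\sqrt{s\log(ed/s)}$.
- For the matrices $uv^\top/p$ with $u,v\in\{\pm1\}^p$, it is at least $c\sqrt p$.
- A set with nonempty interior contains an invertible linear image of $\{1\}\times\{\pm1\}^{d-1}$. Adding negatives does not change the width, so the case $s=d$ gives $H\ge cd$. ∎
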